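\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{aspt}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Price of Non-convexity in Dimension Independent Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Liu and Tong proved that stochastic gradient descent (SGD) has a dimension independent generalization error when the Hessian of the risk lies between $-\delta A$ and $A$, provided that the non-convexity level $\delta$ vanishes with the target error $\epsilon$. We remove this proviso and characterize the cost of learning for every spectrum $\lambda_1\ge\lambda_2\ge\cdots$ of $A$, when the eigenvectors are unknown and the optimal parameter has norm at most $R$. There is a sharp transition at $\epsilon_c=\delta\lambda_1R^2/(2+2\delta)$. Above $\epsilon_c$, one run of ridge SGD succeeds at the convex rate, whatever the spectrum. Below $\epsilon_c$, the sample complexity is multiplied by the effective dimension $\sum_i\min\{1,\lambda_iR^2/\epsilon\}$, up to logarithmic factors, and the number of gradient evaluations is exponential in $\sum_i\log(1+\min\{\lambda_i,\delta\lambda_1\}R^2/\epsilon)$. SGD with random restarts attains both bounds, and the lower bounds hold for all algorithms. In particular, a bounded trace of $A$ is necessary and sufficient for learning below $\epsilon_c$ with a dimension independent number of evaluations.
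\end{abstract}

\section{Introduction}

A common explanation for the success of very large models is that their loss functions are curved in only a few directions. On this view, the spectrum of the Hessian should take the place of the number of parameters in learning theory. For linear regression the view is supported by matching upper and lower bounds \citep{BLLT,Zou}. The models that motivate it, however, are not convex.

Chen, Liu and Tong \citep{CLT} proposed a framework that covers such models. The goal is to minimize a population risk over $w\in\reals^p$ from i.i.d.\ samples $\zeta_1,\ldots,\zeta_N$, and an estimator is judged by its generalization error $G$:
\[
F(w)=\E f(w,\zeta),\qquad w^*\in\arg\min_w F(w),\qquad G(w)=F(w)-F(w^*).
\]
The only structure imposed on the risk is
\begin{equation}\label{eq:sandwich}
-\delta A\preceq\nabla^2F(w)\preceq A,
\end{equation}
where $A$ is positive semidefinite (PSD) and $\delta$ measures the departure from convexity. A small $\tr(A)$ expresses a low effective dimension. They bound the error of ridge SGD independently of $p$. Their bounds have a floor proportional to $\delta$, so an error $\epsilon$ is guaranteed only if $\delta=O(\epsilon)$ or smaller. For a fixed non-convex risk, the guarantee stops improving with the sample size.

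This leaves open the question behind the framework. \emph{Does a low effective dimension make a fixed non-convex problem learnable to any accuracy, independently of $p$? If so, at what cost, and which spectral condition is needed?} We answer these questions when \eqref{eq:sandwich} holds on all of $\reals^p$.

\subsection{Main results and paper organization}

Let $\lambda_1\ge\cdots\ge\lambda_p$ be the eigenvalues of $A$, let $\|w^*\|\le R$, and let $r^2$ bound the variance of the stochastic gradient. The answer is expressed through three quantities:
\begin{equation}\label{eq:three}
\epsilon_c=\frac{\delta\lambda_1R^2}{2(1+\delta)},\qquad
d(\epsilon)=\sum_{i=1}^p 1\wedge\frac{\lambda_iR^2}{\epsilon},\qquad
L(\epsilon)=\sum_{i=1}^p\log\Big(1+\frac{(\lambda_i\wedge\delta\lambda_1)R^2}{\epsilon}\Big).
\end{equation}

Section \ref{sec:upper} contains the upper bounds. One SGD run reaches any error above $\epsilon_c$. Below $\epsilon_c$ we restart SGD from $e^{O(L(\epsilon))}$ isotropic Gaussian points and choose one run by validation. The leading term of the sample size is $L(\epsilon)r^2R^2/\epsilon^2$ (Theorem \ref{thm:upper}). This result needs neither a small $\delta$ nor a good initial point, and it has no stopping time.

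Section \ref{sec:lower} states the main result, Theorem \ref{thm:main}. As soon as $\epsilon$ is below $\epsilon_c$ by a fixed fraction, every algorithm that does not know the eigenvectors of $A$ needs $e^{\Omega(L(\epsilon))}$ evaluations. Every estimator needs $d(\epsilon)r^2R^2/\epsilon^2$ samples, up to a logarithmic factor. Notably, $d(\epsilon)$ does not involve $\delta$. An arbitrarily weak non-convexity, once it is visible at accuracy $\epsilon$, makes the learner pay for the whole effective dimension.

Section \ref{sec:eff} shows that the trace condition of \citep{CLT} is both necessary and sufficient, and gives exact rates for polynomially decaying spectra. Section \ref{sec:models} treats robust regression and two-layer networks. All proofs are in the appendices.

\subsection{Related works}

The closest work is \citep{CLT}, from which we take condition \eqref{eq:sandwich}, the truncated norm of Definition \ref{def:norm}, and the use of a ridge penalty to restore convexity. Our results relate to the rest of the literature as follows.
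\begin{enumerate}[1)]
\item Weak convexity: Risk bounds with an additive term proportional to the negative curvature also appear in \citep{RR,RK}. We find the exact size of this term and the cost of going below it. A threshold for a different notion, uniform closeness to a convex function, is given in \citep{RL}.

\item Stationary points: Bounds on the Hessian spectrum have been used to study gradient and zeroth-order methods \citep{Liu,MeZO,Peng}. Without convexity or a Polyak--{\L}ojasiewicz condition, those results concern stationary points. Ours concern the global minimum.

\item Global optimization: The classical worst-case cost is exponential in $p$ \citep{NY}, and so are the general guarantees for Langevin dynamics \citep{RRT}. Dimension-free Langevin guarantees are available when a known kernel operator supplies the regularization \citep{MSMS}. Random embeddings handle functions that vary only in an unknown low dimensional subspace \citep{REMBO,CO}. We allow full rank and unknown eigenvectors. We know of no earlier matching bounds for general spectra.
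\end{enumerate}

Several of our tools are standard. Lemma \ref{lem:run} is the usual analysis of smooth convex SGD \citep{Lan}. Shrinking toward a random initial point is used in anchored ensembles \citep{Pearce}. The shifted small-ball estimate is familiar from Gaussian process priors \citep{VZ}, and $L(\epsilon)$ has the form of an information gain \citep{Srinivas}. Hiding a well and taking a median of means both go back to \citep{NY}. The difficulty of finding a ridge direction from inside a ball is studied in \citep{MUV}, and exponentially many randomly activated perturbations are used in \citep{Feldman}. The main new ingredient is a construction in which the \emph{positive} curvature allowed by \eqref{eq:sandwich} conceals one non-convex direction. A second is a validation bound that needs only the gradient variance, although the candidates are at mutual distance of order $\sqrt p$.

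\section{A Global Generalization Bound}\label{sec:upper}

\subsection{Preliminaries: truncated norms and the problem class}

Throughout, $C$ denotes a universal constant, $a\wedge b=\min\{a,b\}$, and $(\lambda_i,v_i)$ are the eigenpairs of $A$, with $\lambda_1=\|A\|>0$.

\begin{defn}[\citep{CLT}]\label{def:norm}
Let $A_\lambda=\sum_i(\lambda_i\wedge\lambda)v_iv_i^T$. Write $\|w\|_A^2=w^TAw$ and $\|w\|_{A,\lambda}^2=w^TA_\lambda w$.
\end{defn}

\begin{aspt}\label{aspt:main}
The risk $F$ has a Lipschitz gradient and a global minimizer $w^*$, and \eqref{eq:sandwich} holds for almost every $w\in\reals^p$, with $0<\delta\le1$. Each $f(\cdot,\zeta)$ is continuously differentiable, and for all $w$,
\[
\E\nabla f(w,\zeta)=\nabla F(w),\qquad \E\|\nabla f(w,\zeta)-\nabla F(w)\|^2\le r^2 .
\]
\end{aspt}

In the notation of \citep{CLT} this is the case $\mathcal D=\reals^p$, $c_r=0$, with the range of $\delta$ extended up to $1$.

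\begin{defn}\label{def:complexity}
Fix $\lambda_1,\ldots,\lambda_p,\delta,R,r$. Consider all problems that satisfy Assumption \ref{aspt:main} for some $A$ with these eigenvalues and some minimizer with $\|w^*\|\le R$. A possibly randomized procedure \emph{succeeds} if its output satisfies $G\le\epsilon$ with probability at least $3/4$ on each of these problems.
\begin{enumerate}[1)]
\item $N^*(\epsilon)$ is the least $N$ for which some estimator succeeds, given the entire functions $f(\cdot,\zeta_1),\ldots,f(\cdot,\zeta_N)$ and unlimited computation.
\item $T^*(\epsilon)$ is the least $T$ for which some algorithm succeeds with $T$ adaptive, exact evaluations of $(F,\nabla F)$.
\end{enumerate}
\end{defn}

Thus the learner may use the spectrum of $A$ for tuning but, like SGD, is not given the eigenvectors.

\subsection{Generalization bound with one run}

Given an \emph{anchor} $z$, we start SGD at $z$ and shrink toward $z$:
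\begin{equation}\label{eq:sgd}
w_0=z,\qquad w_{t+1}=w_t-\eta\big(\nabla f(w_t,\zeta_{t+1})+\lambda(w_t-z)\big),\qquad \bar w_n=\frac1n\sum_{t=1}^nw_t .
\end{equation}
The next statement sharpens the constant in Theorem 2.3 of \citep{CLT}. We need it because this constant turns out to be exact.

\begin{prop}\label{prop:one}
Let Assumption \ref{aspt:main} hold with $\|w^*\|\le R$, and let $\Delta=\epsilon-\epsilon_c>0$. Run \eqref{eq:sgd} with $z=0$, $\lambda=\delta\lambda_1$, $\eta=\frac1{2\lambda_1}\wedge\frac{\Delta}{8r^2}$ and
\[
n=\Big\lceil\frac{4R^2}{\eta\Delta}\Big\rceil\le1+\frac{8\lambda_1R^2}{\Delta}+\frac{32r^2R^2}{\Delta^2}.
\]
Then $G(\bar w_n)\le\epsilon$ with probability at least $3/4$.
\end{prop}

\subsection{Generalization bound with random restarts}

The following procedure has parameters $\epsilon,\mu,\lambda,L$.
\begin{enumerate}[1)]
\item \emph{Initialization.} Draw $K=\lceil6e^L\rceil$ independent anchors $z_j\sim\mathcal N(0,\sigma^2I_p)$, where $\sigma^2=\epsilon/(\mu L)$.
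\item \emph{Training.} From each anchor run \eqref{eq:sgd} on the same $n$ samples, with $\eta=\frac1{\lambda_1+\lambda}\wedge\frac{\epsilon}{32r^2}$ and $n=\lceil96/(\eta\lambda)\rceil$. Set $u_j=\bar w_n$ if $\|\bar w_n-z_j\|^2\le9\epsilon/\mu$, and $u_j=z_j$ otherwise.
\item \emph{Validation.} Take $B=\lceil9L\rceil$ fresh blocks of $b=1+\lfloor2704r^2/(\mu\epsilon)\rfloor$ samples. Score $u_j$ by the median of the block averages of $f(u_j,\zeta)-f(z_1,\zeta)$. Return a candidate $\hat w$ with the lowest score.
\end{enumerate}

\begin{thm}\label{thm:upper}
Let Assumption \ref{aspt:main} hold, and suppose that $\epsilon,\mu>0$ and
\[
\|w^*\|^2_{A,\mu}\le\epsilon,\qquad \lambda\ge\max\{\delta\lambda_1,\mu\},\qquad L\ge\max\{1,\log\det(I+A_\lambda/\mu)\}.
\]
Then $G(\hat w)\le6\epsilon$ with probability at least $3/4$. The procedure uses
\[
N\le C\Big(\frac{\lambda_1}{\lambda}+L+\frac{Lr^2}{\mu\epsilon}\Big)
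\]
samples and at most $Ce^LN$ evaluations of $f$ or $\nabla f$.
\end{thm}

If $\|w^*\|\le R$, one may take $\mu=\epsilon/R^2$. The theorem also covers parameters whose Euclidean norm grows with $p$, since it involves only $\|w^*\|_{A,\mu}$.

\section{Optimality and the Critical Error}\label{sec:lower}

\subsection{Matching bounds for every spectrum}

Let $d_k=\sum_{i\le k}1\wedge(\lambda_iR^2/\epsilon)$, so that $d_p=d(\epsilon)$.

\begin{thm}\label{thm:main}
For every $\gamma\in(0,1/2]$ there is $c_\gamma>0$, depending only on $\gamma$, with the following property. Take any dimension, any spectrum, any $\delta\in(0,1]$ and any $0<\epsilon\le(1-\gamma)\epsilon_c$. Then
\begin{equation}\label{eq:T}
\tfrac38\,e^{c_\gamma L(\epsilon)}-1\;\le\;T^*(\epsilon)\;\le\;C\delta^{-1}e^{7L(\epsilon)} .
\end{equation}
If also $\epsilon\le rR/6$, then
\begin{equation}\label{eq:N}
c_\gamma\,\frac{r^2R^2}{\epsilon^2}\max_{k\le p}\frac{d_k}{\log(2k/d_k)}\;\le\;N^*(\epsilon)\;\le\;C\Big(\frac{r^2R^2}{\epsilon^2}L(\epsilon)+\frac1\delta\Big).
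\end{equation}
Both upper bounds are attained by the procedure of Theorem \ref{thm:upper}. The lower bound in \eqref{eq:T} holds for any oracle whose answer at $w$ is determined by $F$ on an arbitrarily small neighborhood of $w$.
\end{thm}

For $\epsilon<\epsilon_c$ we have $\delta\lambda_1R^2/\epsilon>2$, and a termwise comparison gives
\begin{equation}\label{eq:dL}
d(\epsilon)\log2\le L(\epsilon)\le d(\epsilon)\log(1+\delta\lambda_1R^2/\epsilon).
\end{equation}
Also $1/\delta\le\lambda_1R^2/\epsilon$, which is at most $r^2R^2/\epsilon^2$ when $\epsilon\le r^2/\lambda_1$. In that range \eqref{eq:N} says that $N^*(\epsilon)$ equals $d(\epsilon)r^2R^2/\epsilon^2$ up to logarithmic factors. Proposition \ref{prop:one} shows that the factor $d(\epsilon)$ and the exponential cost both disappear when $\epsilon\ge(1+\gamma)\epsilon_c$.

A one-pass method spends a new sample on each evaluation. By \eqref{eq:T} it needs $e^{\Omega(L(\epsilon))}$ samples. Reusing the data therefore saves an exponential factor.

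\subsection{Interpretation: how convex directions hide a non-convex one}

Take $R=1$ and consider, before smoothing,
\[
F(w)=2\epsilon\max\big\{\|w\|_W-1,\ \phi(\ip vw)\big\}.
\]
Here $W$ is a known matrix with eigenvalues about $1\wedge(\lambda_i/\epsilon)$, the unit vector $v$ is hidden, and $\phi$ falls from $1$ to $0$ as its argument approaches $1$. This risk is convex on every hyperplane orthogonal to $v$.

A query reveals $v$ only if $\ip vw$ is of constant order. A very long random query would achieve this, but there the first term is the larger one and nothing is revealed. The learner must therefore search inside an ellipsoid $\|w\|_W=O(1)$. If $v$ has covariance proportional to $W$, each such query succeeds with probability $e^{-\Omega(\tr W)}$. The confining term is convex, so it can use the upper bound $A$ in \eqref{eq:sandwich} at full strength. This is why $d(\epsilon)$ contains no factor $\delta$.

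The same example shows that large random initial points cannot be avoided.

\begin{prop}\label{prop:init}
Let $\gamma\in(0,1/2]$ and $\epsilon\le(1-\gamma)\epsilon_c$. Suppose the $T$ queries and the output of an algorithm always have norm at most $\varrho$. Even if $A$ has rank one, there is a problem on which the algorithm attains $G\le\epsilon$ with probability at most $(T+1)\exp(-\gamma^2pR^2/(800\varrho^2))$.
\end{prop}

Success thus requires $\varrho^2$ of order at least $pR^2/\log(T+2)$. Our anchors have squared norm about $pR^2/L$.

\begin{rem}
The lower bounds use the fact that the eigenvectors are unknown. Suppose $A$ is known and has $k$ eigenvalues above $\epsilon/(\delta R^2)$. A net of $(1+2\sqrt{\delta\lambda_1R^2/\epsilon})^k$ points in their span contains a point $z$ with $\delta\|z-w^*\|_A^2\le2\epsilon$. The task then reduces to minimizing the convex functions $F+\frac\delta2\|\cdot-z\|_A^2$ over this net, whatever the trace.
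\end{rem}

\section{Low Effective Dimension}\label{sec:eff}

\subsection{The trace condition is necessary and sufficient}

As in \citep{CLT}, $\widetilde O(1)$ means bounded by a power of $\log p$.

\begin{cor}\label{cor:trace}
Fix $\lambda_1,\delta,R,r$ and $\epsilon<\epsilon_c$ with $\epsilon\le rR/6$. Let $p\to\infty$ along any sequence of spectra. Then
\begin{enumerate}[1)]
\item $T^*(\epsilon)=O(1)$ if and only if $\tr(A)=O(1)$;
\item $T^*(\epsilon)$ is bounded by a polynomial in $p$ if and only if $\tr(A)=O(\log p)$;
\item $N^*(\epsilon)=\widetilde O(1)$ if and only if $\tr(A)=\widetilde O(1)$.
\end{enumerate}
\end{cor}

The condition in 3) is the spectral condition in Assumption 3.3 of \citep{CLT}.

\subsection{Parameters with bounded norm}

\begin{cor}\label{cor:poly}
Let $R=r=1$, $\epsilon\le1/6$ and $\gamma\in(0,1/2]$.
\begin{enumerate}[1)]
\item Let $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and $p\ge\epsilon^{-1/\alpha}$. With constants depending only on $\alpha$ and $\gamma$,
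\begin{align*}
N^*(\epsilon)&\asymp\epsilon^{-2}, & T^*(\epsilon)&=O(\epsilon^{-1}), &&\text{if }\epsilon\ge(1+\gamma)\epsilon_c,\\
N^*(\epsilon)&\asymp\epsilon^{-2-1/\alpha}, & \log(2+T^*(\epsilon))&\asymp\epsilon^{-1/\alpha}, &&\text{if }\epsilon\le(1-\gamma)\epsilon_c.
\end{align*}
\item Let $\epsilon\le\delta/16$. Over all dimensions and all spectra with $\tr(A)\le1$, the suprema of $N^*(\epsilon)$ and $\log(2+T^*(\epsilon))$ have orders $\epsilon^{-3}$ and $\epsilon^{-1}$.
\end{enumerate}
\end{cor}

Part 1) shows that for small $\delta$ the minimax learning curve has a plateau. The error first falls like $N^{-1/2}$. It then stays at $(1+o(1))\epsilon_c$ throughout $\delta^{-2}\ll N\ll\delta^{-2-1/\alpha}$. After that it falls like $N^{-\alpha/(2\alpha+1)}$.

\subsection{Parameters with bounded components}

\begin{cor}\label{cor:dense}
In Definition \ref{def:complexity} replace $\|w^*\|\le R$ by $\max_i|\ip{v_i}{w^*}|\le1$. Let $r=1$, $\lambda_i=i^{-\alpha}$ with $\alpha>1$, and $p\ge\epsilon^{-1/(\alpha-1)}$. For fixed $\alpha$ and $\delta\in(0,1]$, as $\epsilon\to0$,
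\[
N^*(\epsilon)\asymp\epsilon^{-2-2/(\alpha-1)},\qquad \log T^*(\epsilon)\asymp\epsilon^{-1/(\alpha-1)} .
\]
\end{cor}

For this spectrum, Proposition 3.4 of \citep{CLT} uses about $\epsilon^{-3-2/(\alpha-1)}$ samples in one pass and requires $\delta$ of order $\epsilon^{3+2/(\alpha-1)}$. Corollary \ref{cor:dense} allows constant $\delta$ with fewer samples. It takes exponentially many evaluations, and shows that this is unavoidable.

\section{Non-convex Models without a Local Basin}\label{sec:models}

The non-convex examples in \citep{CLT} assume a correctly specified model with Gaussian inputs and a start near $w^*$. Once $\delta$ need not be small, \eqref{eq:sandwich} can be checked globally and without a model for the data.

\begin{prop}\label{prop:models}
Let $\zeta=(x,y)$ have any distribution with finite $\Sigma=\E xx^T$. In each case below, assume that the risk is finite and attains its minimum.
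\begin{enumerate}[1)]
\item Let $f(w,\zeta)=\rho(x^Tw-y)$, where $\rho$ is Tukey's biweight loss with cutoff $c$. Then Assumption \ref{aspt:main} holds with $A=\Sigma$, $\delta=4/5$ and $r^2=c^2\tr(\Sigma)$.
\item Let $w=(b_1,\ldots,b_k)$ and $g(w,x)=k^{-1/2}\sum_{i\le k}a_i\psi(b_i^Tx)$, with fixed signs $a_i$ and a $C^2$ activation satisfying $|\psi'|,|\psi''|\le1$. Let $f(w,\zeta)=l(g(w,x),y)$, where $l$ is $C^2$ in its first argument with $|l'|\le1$ and $0\le l''\le1$. Then Assumption \ref{aspt:main} holds with
\[
A=(1+k^{-1/2})\,I_k\otimes\Sigma,\qquad \delta=\frac1{1+\sqrt k},\qquad r^2=\tr(\Sigma).
\]
\end{enumerate}
\end{prop}

Theorem \ref{thm:upper} therefore gives global guarantees, independent of the input dimension, for both models under arbitrary misspecification.

For wide networks, $\epsilon_c$ is about $\|\Sigma\|R^2/(2\sqrt k)$. This is the order of the error term in weak convexity analyses such as \citep{RK}. Theorem \ref{thm:main} shows that an argument using only the spectrum of $A$, $\delta$, $R$ and $r$ cannot pass this level with fewer than $e^{\Omega(L(\epsilon))}$ evaluations. The lower bounds concern the whole class, and a particular model may be easier because of other structure.

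\section{Conclusions and Future Works}

A low effective dimension does make non-convex risks learnable independently of $p$, and under \eqref{eq:sandwich} the trace is the right measure of it. The cost changes abruptly at $\epsilon_c$. Above that level the decay of the spectrum is irrelevant. Below it the effective dimension enters the sample size linearly and the number of evaluations exponentially.

Three questions remain. First, the two sides of \eqref{eq:N} agree up to constants for polynomial spectra but only up to logarithms in general. Second, we have not identified the constant in the exponent of \eqref{eq:T}, or its behavior as $\epsilon\uparrow\epsilon_c$. Third, it would be useful to find a checkable condition that excludes the hidden direction of Section \ref{sec:lower} and permits polynomial cost below $\epsilon_c$.

\appendix

\section{Proof of the Upper Bounds}

\subsection{Preliminaries}

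We use two facts about $z\sim\mathcal N(0,\sigma^2I_p)$ \citep[Theorems 3.20 and 5.6]{BLM}. If $H$ is $C^1$, then $\operatorname{Var}H(z)\le\sigma^2\E\|\nabla H(z)\|^2$. If $H$ is $r$-Lipschitz, then $\Prob(H(z)>\E H(z)+r\sigma t)\le e^{-t^2/2}$.

\begin{lem}\label{lem:run}
Let $\lambda\ge\delta\lambda_1$ and $\eta\le(\lambda_1+\lambda)^{-1}$. Put $G_z(w)=G(w)+\frac\lambda2\|w-z\|^2$ and $m_z=\min G_z$. Then
\begin{gather}
m_z\le\frac12\sum_i\frac{\lambda\lambda_i}{\lambda+\lambda_i}\ip{v_i}{z-w^*}^2\le\frac12\|z-w^*\|^2_{A,\lambda},\label{eq:mz}\\
\E[G_z(\bar w_n)-m_z]\le\frac{m_z}{\lambda\eta n}+\eta r^2.\label{eq:run}
\end{gather}
\end{lem}

\begin{proof}
Since $\nabla F(w^*)=0$, we have $G(w)\le\frac12\|w-w^*\|_A^2$. Adding the penalty and minimizing in each eigen-direction gives \eqref{eq:mz}.

The function $G_z$ is convex and coercive, and its gradient is $1/\eta$-Lipschitz. Let $u$ minimize it. As $G\ge0$, we have $\|u-z\|^2\le2m_z/\lambda$. Write $w_{t+1}=w_t-\eta(\nabla G_z(w_t)+\xi_t)$, where $\xi_t$ is the gradient noise. Smoothness and convexity give
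\begin{align*}
G_z(w_{t+1})-m_z&\le\ip{\nabla G_z(w_t)}{w_{t+1}-u}+\frac{\|w_{t+1}-w_t\|^2}{2\eta}\\
&=\frac{\|w_t-u\|^2-\|w_{t+1}-u\|^2}{2\eta}-\ip{\xi_t}{w_{t+1}-u}.
\end{align*}
The noise is conditionally centered, so $-\E\ip{\xi_t}{w_{t+1}-u}=\eta\E\|\xi_t\|^2\le\eta r^2$. Summing over $t<n$ and applying Jensen's inequality proves \eqref{eq:run}.
\end{proof}

\subsection{Proof of the generalization bounds}

\begin{proof}[Proof of Proposition \ref{prop:one}]
By \eqref{eq:mz}, $m_0\le\frac{\lambda\lambda_1}{2(\lambda+\lambda_1)}R^2=\epsilon_c\le\lambda R^2/2$. By \eqref{eq:run}, the nonnegative variable $G_0(\bar w_n)-m_0$ has mean at most $R^2/(2\eta n)+\eta r^2\le\Delta/4$. Markov's inequality and $G\le G_0$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $R_\mu=\sqrt{\epsilon/\mu}=\sigma\sqrt L$. Since $L\ge1$, we have $16K\le112e^L\le e^{6L}$.

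\medskip\noindent\textbf{Step 1:} some anchor is close to $w^*$ in the truncated norm.
Let $S=\{z:\|z\|_{A,\lambda}^2\le2\epsilon\}$, and let
\[
\nu_0=\mathcal N(0,\sigma^2I),\qquad \nu_1=\mathcal N\big(0,\sigma^2(I+A_\lambda/\mu)^{-1}\big).
\]
With $x_i=(\lambda_i\wedge\lambda)/\mu$,
\[
\E_{\nu_1}\|z\|^2_{A,\lambda}=\sigma^2\mu\sum_i\frac{x_i}{1+x_i}\le\sigma^2\mu\sum_i\log(1+x_i)\le\epsilon .
\]
Hence $\nu_1(S)\ge1/2$. Moreover $d\nu_0/d\nu_1\ge\det(I+A_\lambda/\mu)^{-1/2}$ everywhere, so $\nu_0(S)\ge\frac12e^{-L/2}$.

Let $w'$ be the projection of $w^*$ onto the eigenvectors with $\lambda_i>\mu$. The hypothesis on $w^*$ gives $\|w'\|^2\le\sigma^2L$ and $\|w^*-w'\|_A^2\le\epsilon$. Because $S$ is symmetric,
\[
\nu_0(w'+S)=e^{-\|w'\|^2/(2\sigma^2)}\int_S\cosh\big(\ip z{w'}/\sigma^2\big)\,d\nu_0(z)\ge\tfrac12e^{-L}.
\]
Except with probability $e^{-3}$, some anchor therefore lies in $w'+S$. Let $z_{j_0}$ be the first one. It satisfies $\|z_{j_0}-w^*\|^2_{A,\lambda}\le(\sqrt2+1)^2\epsilon\le6\epsilon$.

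\medskip\noindent\textbf{Step 2:} that run succeeds.
Condition on the anchors and put $z=z_{j_0}$. Lemma \ref{lem:run} gives $m_z\le3\epsilon$ and $\E[G_z(\bar w_n)-m_z]\le\epsilon/16$. Except with probability $1/16$, we have $G_z(\bar w_n)\le4\epsilon$. In that case $\|\bar w_n-z\|^2\le8\epsilon/\lambda\le8\epsilon/\mu$. The run is then kept, and $G(u_{j_0})\le4\epsilon$.

\medskip\noindent\textbf{Step 3:} the validation losses have dimension independent variance.
Define an element of $L^2(\zeta)$ by
\[
\Psi(w)=f(w,\cdot)-f(0,\cdot)-F(w)+F(0),
\]
and denote the norm of that space by $\|\cdot\|_\zeta$. Integrating the gradient noise along a segment and using Minkowski's inequality gives $\|\Psi(w)-\Psi(\tilde w)\|_\zeta\le r\|w-\tilde w\|$.

Let $\bar\Psi=\E_{z\sim\nu_0}\Psi(z)$. Apply the Gaussian variance inequality for each fixed $\zeta$, and then Fubini's theorem:
\[
\E_z\|\Psi(z)-\bar\Psi\|_\zeta^2\le\sigma^2\,\E_z\E_\zeta\|\nabla f(z,\zeta)-\nabla F(z)\|^2\le\sigma^2r^2 .
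\]
The real function $z\mapsto\|\Psi(z)-\bar\Psi\|_\zeta$ is $r$-Lipschitz. By Gaussian concentration, except with probability $Ke^{-6L}\le1/16$, all anchors satisfy
\[
\|\Psi(z_j)-\bar\Psi\|_\zeta\le r\sigma(1+\sqrt{12L})\le5rR_\mu .
\]
By construction $\|u_j-z_j\|\le3R_\mu$. Hence $\|\Psi(u_j)-\Psi(z_1)\|_\zeta\le13rR_\mu$ for all $j$.

\medskip\noindent\textbf{Step 4:} validation selects a good candidate.
Condition on the anchors and the training sample, in the event of Step 3. The variable $f(u_j,\zeta)-f(z_1,\zeta)$ has mean $F(u_j)-F(z_1)$ and variance at most $169r^2\epsilon/\mu$. By Chebyshev's inequality, a block average misses this mean by more than $\epsilon$ with probability at most $1/16$. The median can miss only if at least half of the blocks do. This has probability at most $2^B16^{-B/2}=2^{-B}\le e^{-6L}$.

Except with probability $1/16$, all $K$ scores are thus accurate to $\epsilon$, and then $G(\hat w)\le G(u_{j_0})+2\epsilon\le6\epsilon$. The total failure probability is at most $e^{-3}+3/16<1/4$. The procedure uses $N=n+Bb$ samples and at most $(K+1)N$ evaluations. The stated bounds follow because $\lambda\ge\mu$.
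\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Apply Theorem \ref{thm:upper} with $\epsilon/6$ in place of $\epsilon$, and with $\mu=\epsilon/(6R^2)$, $\lambda=\delta\lambda_1$ and $L=6L(\epsilon)$. This $L$ is admissible because $\log(1+6x)\le6\log(1+x)$ and $L(\epsilon)\ge\log3$. This gives \eqref{eq:N}. Exact evaluations correspond to $r=0$, and then the number of evaluations is at most $Ce^{6L(\epsilon)}(\delta^{-1}+L(\epsilon))$. This gives \eqref{eq:T}.
\end{proof}

\section{Proof of the Lower Bounds}

\subsection{Preliminaries}

A \emph{hidden family} consists of risks $F_j$ in the class under study, closed sets $V_j$, and one $C^1$ function $F_0$, such that
\[
F_j(w)=F_0(w)\quad\text{and}\quad F_j(w)-\min F_j>\epsilon\qquad\text{for all }w\notin V_j .
\]

\begin{lem}\label{lem:hide}
Consider a hidden family.
\begin{enumerate}[1)]
\item Suppose $j$ is random and $\Prob(w\in V_j)\le\pi$ for each point $w$ that an algorithm may query or output. With $T$ queries to a local oracle, the algorithm attains error $\epsilon$ with probability at most $(T+1)\pi$, on average over $j$.
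\item Suppose $j\in\{1,\ldots,J\}$, each point lies in at most $m\ge1$ of the sets $V_j$, and $\|\nabla F_j-\nabla F_0\|\le g\le r/2$ everywhere. Then
\[
N^*(\epsilon)\ge\frac{r^2}{4g^2}\Big(\frac{3\log J}{4\log(1+m)}-2\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Claim 1). Fix the random seed and run the algorithm on $F_0$. Its queries and output do not depend on $j$. With probability at least $1-(T+1)\pi$, they all lie in the open complement of $V_j$. The run on $F_j$ is then identical, and it fails.

Claim 2). Put $\theta=2g^2/r^2\le1/2$. For $\zeta\in\{0,1\}^J$ let
\[
f(w,\zeta)=F_0(w)+\frac1\theta\sum_{l=1}^J\Big(\zeta^{(l)}-\frac\theta m\Big)\big(F_l(w)-F_0(w)\big).
\]
Under $P_0$ the coordinates $\zeta^{(l)}$ are independent with mean $\theta/m$. Under $P_j$ the mean of coordinate $j$ is raised to $\theta/m+\theta$. The risk under $P_j$ is then $F_j$. At any $w$, at most $m$ summands have a nonzero gradient. The gradient variance is therefore at most $g^2\theta^{-2}(m\cdot\theta/m+\theta)=r^2$. Furthermore,
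\[
\mathrm{KL}(P_j\|P_0)\le(\theta/m+\theta)\log(1+m)\le2\theta\log(1+m).
\]

Suppose an estimator $\hat w$ succeeds, so that $P_j^N(\hat w\in V_j)\ge3/4$ for every $j$. Since $\sum_jP_0^N(\hat w\in V_j)\le m$, some $j$ has $P_0^N(\hat w\in V_j)\le m/J$. The data processing inequality for this event gives
\[
2N\theta\log(1+m)\ge\tfrac34\log(J/m)-\log2\ge\tfrac34\log J-2\log(1+m).\qedhere
\]
\end{proof}

We also need the classical convex bound
\begin{equation}\label{eq:convex}
N^*(\epsilon)\ge\frac{r^2R^2}{64\epsilon^2}\qquad\text{whenever }\epsilon\le\lambda_1R^2/4 .
\end{equation}
To see it, let $x$ be the first coordinate of $w$, let $a=4\epsilon/R^2$, and take $f=ax^2/2-\zeta x$ with $\zeta\sim\mathcal N(\pm aR,r^2)$. An output with $G\le\epsilon$ identifies the sign. The two sample laws must therefore have total variation distance at least $1/2$. By Pinsker's inequality, their divergence $32N\epsilon^2/(r^2R^2)$ is at least $1/2$. Note that $\epsilon_c\le\lambda_1R^2/4$.

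All our constructions use the following extremal profile. Put $\beta=2(1+\delta)/\delta\ge4$. Let $\phi$ be the $C^1$ function with $\phi=1$ on $(-\infty,0]$ and
\[
\phi''=-\delta\beta\ \text{ on }\big(0,\tfrac1{1+\delta}\big),\qquad \phi''=\beta\ \text{ on }\big(\tfrac1{1+\delta},1\big),\qquad \phi''=0\ \text{ on }(1,\infty).
\]
The graph of $-\phi'$ is a triangle with base $1$ and height $2$. Hence $0\le\phi\le1$, $|\phi'|\le2$, and $\phi=0$ on $[1,\infty)$.

For an orthogonal projection $P$ and $\varrho>0$, define the well
\[
U_{u,\varrho}(w)=\phi\big(1-\|P(w-u)\|/\varrho\big).
\]
It vanishes at $u$ and equals $1$ when $\|P(w-u)\|\ge\varrho$. At $\|P(w-u)\|=t\varrho$, its radial curvature is $\phi''(1-t)/\varrho^2$. Its other curvatures in the range of $P$ equal $-\phi'(1-t)/(t\varrho^2)\in[0,\beta/\varrho^2]$. Thus
\begin{equation}\label{eq:well}
\|\nabla U_{u,\varrho}\|\le2/\varrho,\qquad -\delta\beta\varrho^{-2}P\preceq\nabla^2U_{u,\varrho}\preceq\beta\varrho^{-2}P\quad\text{a.e.}
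\end{equation}

\subsection{Concealing one non-convex direction}

Rescaling $w$ by $R$ multiplies $A$ by $R^2$ and $r$ by $R$. For the rest of this appendix we may therefore take $R=1$. Assume $\epsilon\le(1-\gamma)\epsilon_c$, and put
\[
\omega=\frac\gamma{10}\le\frac1{20},\qquad \kappa_i=\frac{\lambda_i\wedge\delta\lambda_1}{\epsilon},\qquad \kappa_{p+1}=0,\qquad \kappa_*=\frac{(1-\gamma)\epsilon_c}{\epsilon}.
\]
Then $L(\epsilon)=\sum_i\log(1+\kappa_i)$ and, as $\kappa_1>2$, $d_k=\sum_{i\le k}1\wedge\kappa_i$. Also
\begin{equation}\label{eq:kstar}
\kappa_*\ge\max\{1,\kappa_1/8\},\qquad \epsilon\beta\kappa_*=(1-\gamma)\lambda_1 .
\end{equation}
Let $h$ vanish on $(-\infty,0]$ and satisfy $h''(x)=\omega(1-|\omega x-1|)_+$. Then $h\in C^2$, $h\ge0$, $0\le h'\le1$ and $0\le h''\le\omega$. Moreover $h(x)=x-1/\omega$ for $x\ge2/\omega$.

\begin{lem}\label{lem:build}
Let $Q$ be convex with a Lipschitz gradient. Suppose $\nabla^2Q+\nabla Q\nabla Q^T\preceq M$ a.e., where the $i$-th largest eigenvalue of $M$ is at most $\omega\kappa_{i+1}$ for every $i$. Let $\ell$ be affine with gradient $a$, where $0<\|a\|^2\le(1+\omega)^2\kappa_*$. Suppose that some $w^*$ in the unit ball has $Q(w^*)\le0$ and $\ell(w^*)=1$. Then
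\[
F=(1+\omega)\epsilon\,\big[\phi(\ell)+h(Q-\phi(\ell))\big]
\]
belongs to the class of Definition \ref{def:complexity}, with $\min F=F(w^*)=0$. Outside the closed set
\[
V=\{w:\ Q(w)\le1+2/\omega,\ \ell(w)\ge0\},
\]
it equals $F_0=(1+\omega)\epsilon[1+h(Q-1)]>\epsilon$.
\end{lem}

\begin{proof}
Clearly $F\ge0=F(w^*)$. If $\ell<0$, then $\phi(\ell)=1$. If $Q>1+2/\omega$, then the brackets in $F$ and $F_0$ both equal $Q-1/\omega$. This proves the last claim.

Almost everywhere,
\[
\frac{\nabla^2F}{(1+\omega)\epsilon}=(1-h')\phi''aa^T+h'\nabla^2Q+h''(\nabla Q-\phi'a)(\nabla Q-\phi'a)^T .
\]
The right side is at least $-\delta\beta aa^T$. It is at most
\[
\beta aa^T+\nabla^2Q+2\omega\nabla Q\nabla Q^T+8\omega aa^T\preceq M+(1+2\omega)\beta aa^T ,
\]
where we used $\beta\ge4$. So \eqref{eq:sandwich} holds with $A'=(1+\omega)\epsilon[M+(1+2\omega)\beta aa^T]$.

By \eqref{eq:kstar},
\[
\|A'\|\le2\omega\lambda_1+(1+\omega)^3(1+2\omega)(1-\gamma)\lambda_1\le(2\omega+e^{-5\omega})\lambda_1\le\lambda_1 .
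\]
By interlacing for a rank-one perturbation, the $(i+1)$-th eigenvalue of $A'$ is at most $(1+\omega)\omega\epsilon\kappa_{i+1}\le\lambda_{i+1}$. Raising the eigenvalues of $A'$ gives a matrix $A\succeq A'$ with the prescribed spectrum.
\end{proof}

Keeping $Q$ fixed and varying $\ell$ produces a hidden family. We use two families of this kind, and a third elementary one.

\medskip\noindent\textbf{Family I: the effective dimension.}
Fix $k\le p$ with $d_k>1$. Let
\[
W=\diag(1\wedge\kappa_2,\ldots,1\wedge\kappa_k,0,\ldots,0),
\]
so that $\tr W=d_k-1$. For $s\in\{\pm1\}^{k-1}$, padded with zeros, put
\[
v_s=\frac{W^{1/2}s}{\sqrt{d_k-1}},\qquad \ell_s(w)=(1+\omega)\ip{v_s}{w}-\omega .
\]
Let $S(w)=(1+\|w\|_W^2)^{1/2}$ and $Q=\omega(S-\sqrt2)$. We have $\nabla S\nabla S^T\preceq W$ and $\nabla^2S=(W-\nabla S\nabla S^T)/S$. Hence $\nabla^2Q+\nabla Q\nabla Q^T\preceq\omega W$. Also $\|v_s\|=1$, $Q(v_s)\le0$ and $\ell_s(v_s)=1$. Lemma \ref{lem:build} therefore applies with $w^*=v_s$.

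If $w\in V_s$, then $\|w\|_W\le\sqrt2+\omega^{-1}+2\omega^{-2}\le3\omega^{-2}$ and $\ip{v_s}w\ge\omega/2$. With $y=\omega^2W^{1/2}w/3$ this gives
\begin{equation}\label{eq:cap}
w\in V_s\quad\Longrightarrow\quad\|y\|\le1\ \text{ and }\ \ip sy\ge t:=\frac{\omega^3}{6}\sqrt{d_k-1}.
\end{equation}
Take $k=p$ and a uniformly random $s$. Hoeffding's inequality shows that each $w$ lies in $V_s$ with probability at most $e^{-E_1}$, where
\[
E_1=\omega^6(d_p-1)/72 .
\]
Finally, for any $k$ we have $\|\nabla Q\|\le\omega$ and $0\le h'\le1$, so
\begin{equation}\label{eq:grad}
\|\nabla F_s-\nabla F_0\|\le(1+\omega)\epsilon\,[\omega+2(1+\omega)]\le3\epsilon .
\end{equation}

\medskip\noindent\textbf{Family II: the logarithms of the large eigenvalues.}
Here the well is a thin cap of a paraboloid. Put $K_0=576/\omega^3$. Let $n$ be the number of indices $i\ge3$ with $\kappa_i\ge K_0$, and suppose $n\ge1$. We use $n+1$ coordinates $(x_0,x)\in\reals\times\reals^n$ of $w$. Let
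\[
D=\diag(D_1,\ldots,D_n),\qquad D_i=\tfrac12\sqrt{\omega\kappa_{i+2}}\ge1 .
\]
Let $\mathcal B$ be the Euclidean ball of radius $1/2$ in $\reals^n$, and let $\Pi$ be the projection onto $\mathcal B$ in the norm $\|\cdot\|_D$. For $u\in\mathcal B$ define
\[
q_u(x)=2\ip{Du}{x}-\|u\|_D^2,\qquad q(x)=\max_{u\in\mathcal B}q_u(x)=\|x\|_D^2-\|x-\Pi x\|_D^2 .
\]
Both $q$ and $\|\cdot\|_D^2-q$ are convex, and $\nabla q=2D\Pi x$. Thus $0\preceq\nabla^2q\preceq2D$ a.e. The projection inequality gives
\begin{equation}\label{eq:proj}
q(x)-q_u(x)=\|x-u\|_D^2-\|x-\Pi x\|_D^2\ge\|\Pi x-u\|_D^2 .
\end{equation}

Set $Q=q(x)-D_1x_0$ and $\ell_u=1+q_u(x)-D_1x_0$. At the point $(\|u\|_D^2/D_1,u)$, which lies in the unit ball, $Q=0$ and $\ell_u=1$. Let $\widetilde D=\diag(D_1,D)$. Each of $\nabla Q$ and $\nabla\ell_u$ is $\widetilde D$ times a vector of squared norm at most $2$. Hence
\[
\nabla^2Q+\nabla Q\nabla Q^T\preceq4\widetilde D^2,\qquad \|\nabla\ell_u\|^2\le\omega\kappa_3/2\le\kappa_* .
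\]
The eigenvalues of $4\widetilde D^2$ are $\omega\kappa_3,\omega\kappa_3,\omega\kappa_4,\ldots,\omega\kappa_{n+2}$. So Lemma \ref{lem:build} applies.

If $w\in V_u$, then \eqref{eq:proj} gives $\|\Pi x-u\|_D^2\le Q-\ell_u+1\le3/\omega$. For a fixed $w$, this confines $u$ to an ellipsoid with semi-axes $(3/(\omega D_i))^{1/2}$. Let $u$ be uniform on $\mathcal B$. Comparing volumes,
\[
\Prob(w\in V_u)\le\prod_{i=1}^n\Big(\frac{12}{\omega D_i}\Big)^{1/2}=e^{-E_2},\qquad E_2=\frac14\sum_{i\ge3}\log_+\frac{\kappa_i}{K_0},
\]
where $\log_+=\max\{\log,0\}$.

\medskip\noindent\textbf{Family III: the top eigenvalue.}
Let $P$ project onto the first coordinate axis, and let $u$ be uniform on the segment $[-1,1]$ of that axis. Take $F_u=(1+\omega)\epsilon\,U_{u,\varrho}$ with $\varrho=\kappa_*^{-1/2}$. By \eqref{eq:well} and \eqref{eq:kstar}, \eqref{eq:sandwich} holds with $\lambda_1P$. This is a hidden family with constant $F_0$ and $V_u=\{\|P(w-u)\|\le\varrho\}$. Each $w$ lies in $V_u$ with probability at most $\varrho=e^{-E_3}$, where $E_3=\frac12\log\kappa_*$.

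\subsection{Proof of the main results}

\begin{proof}[Proof of the lower bound in \eqref{eq:T}]
For every $\kappa\ge0$,
\[
\log(1+\kappa)\le\log_+(\kappa/K_0)+(1\wedge\kappa)\log(1+K_0).
\]
Use this for $i\ge3$. For $i\le2$ use $\log(1+\kappa_i)\le\log(9\kappa_*)$, which follows from \eqref{eq:kstar}. We obtain
\[
L(\epsilon)\le5+4E_3+4E_2+72\omega^{-6}\log(1+K_0)E_1\le5+C_\gamma\max_iE_i ,
\]
where $C_\gamma\ge8$ depends only on $\gamma$. If Family I or II is not defined, its exponent is zero and it can be ignored.

Choose the family with the largest exponent. It satisfies Lemma \ref{lem:hide} claim 1) with $\pi=e^{5/8}e^{-L(\epsilon)/C_\gamma}\le2e^{-L(\epsilon)/C_\gamma}$. Success requires $(T+1)\pi\ge3/4$, which is the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in \eqref{eq:N}]
Fix $k$. If $d_k<2$, then $d_k/\log(2k/d_k)<2/\log2$, and \eqref{eq:convex} suffices. Assume $d_k\ge2$, and consider Family I with this $k$. The number $t$ in \eqref{eq:cap} then satisfies $t^2\ge\omega^6d_k/72$.

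\medskip\noindent\textbf{Step 1:} we find many wells with little overlap.
Let $m=\lceil4k/t^2\rceil$ and $J=\lfloor e^{t^2/8}\rfloor$. Draw $s_1,\ldots,s_J$ independently and uniformly. Suppose the sets $V_{s_j}$, $j\in I$, have a common point, where $|I|=m$. By \eqref{eq:cap}, the vector $X=m^{-1/2}\sum_{j\in I}s_j$ then has $\|X\|^2\ge mt^2$.

For a fixed $I$, the coordinates of $X$ are independent and satisfy $\E e^{\tau X_i}\le e^{\tau^2/2}$ for all real $\tau$. Taking $\tau=Z/\sqrt2$ with $Z$ standard normal and averaging gives $\E e^{X_i^2/4}\le\sqrt2$. Since $mt^2\ge4k$,
\[
\Prob(\|X\|^2\ge mt^2)\le2^{k/2}e^{-mt^2/4}<e^{-mt^2/8}\le J^{-m}.
\]
There are at most $J^m$ sets $I$. So for some choice of $s_1,\ldots,s_J$, no point lies in $m$ of the sets $V_{s_j}$.

\medskip\noindent\textbf{Step 2:} we hide the true well among the others.
By \eqref{eq:grad} and $\epsilon\le r/6$, Lemma \ref{lem:hide} claim 2) applies with $g=3\epsilon$. As $\log J\ge t^2/8-\log2$,
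\[
N^*(\epsilon)\ge\frac{r^2}{36\epsilon^2}\Big(\frac{3t^2}{32\log(1+m)}-3\Big).
\]
Adding six times \eqref{eq:convex} removes the negative term, and so
\[
7N^*(\epsilon)\ge\frac{r^2t^2}{384\epsilon^2\log(1+m)} .
\]
Finally, $1+m\le2+288\omega^{-6}k/d_k$ and $k/d_k\ge1$. Hence $\log(1+m)$ is at most $\log(2k/d_k)$ times a constant depending only on $\gamma$. Together with $t^2\ge\omega^6d_k/72$, this proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:init}]
Apply Lemma \ref{lem:build} with $Q=0$, $M=0$ and $\ell=(1+\omega)\ip vw-\omega$, where $v$ is uniform on $\{\pm p^{-1/2}\}^p$. The matrix $A'$ has rank one. If $\|w\|\le\varrho$, Hoeffding's inequality gives
\[
\Prob(w\in V)\le\Prob(\ip vw\ge\omega/2)\le e^{-\omega^2p/(8\varrho^2)}.
\]
Now apply Lemma \ref{lem:hide} claim 1) and undo the rescaling.
\end{proof}

\section{Proof of the Results in Sections \ref{sec:eff} and \ref{sec:models}}

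\begin{proof}[Proof of Corollary \ref{cor:trace}]
Since $\epsilon\le\lambda_1R^2$, we have $d(\epsilon)\ge\tr(A)/\lambda_1\ge1$. Also $L(\epsilon)\le\tr(A)R^2/\epsilon$. By \eqref{eq:dL}, both $d(\epsilon)$ and $L(\epsilon)$ are comparable to $\tr(A)$, with constants independent of $p$. Claims 1) and 2) follow from \eqref{eq:T}. Claim 3) follows from \eqref{eq:N} with $k=p$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:poly}]
Claim 1). Above $\epsilon_c$, use Proposition \ref{prop:one} (with $r=0$ for $T^*$) and \eqref{eq:convex}. Below $\epsilon_c$, take $k=\lfloor\epsilon^{-1/\alpha}\rfloor$, so that $d_k=k$. Then
\[
k\log2\le L(\epsilon)\le\epsilon^{-1/\alpha}\int_0^\infty\log(1+x^{-\alpha})\,dx .
\]
Since $1/\delta\le1/\epsilon$, Theorem \ref{thm:main} gives both rates.

Claim 2). For the upper bounds, apply Theorem \ref{thm:upper} at accuracy $\epsilon/6$, with $\mu=\epsilon/6$, $\lambda=1$ and $L=6/\epsilon$. For the lower bounds, take $\lambda_1=1/2$, followed by $\lfloor1/(2\epsilon)\rfloor$ eigenvalues equal to $\epsilon$. Then $\epsilon_c\ge\delta/8\ge2\epsilon$ and $d_p=p\ge1/(2\epsilon)$. Apply Theorem \ref{thm:main} with $\gamma=1/2$.
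\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
We have $\|w^*\|_{A,\mu}^2\le\sum_i\lambda_i\wedge\mu=O(\mu^{1-1/\alpha})$. So Theorem \ref{thm:upper} applies at accuracy $\epsilon/6$ with $\lambda=1$, $\mu\asymp\epsilon^{\alpha/(\alpha-1)}$ and $L\asymp\mu^{-1/\alpha}\asymp\epsilon^{-1/(\alpha-1)}$. This gives the upper bounds.

For the lower bounds, let $A=\diag(i^{-\alpha})$ and $k=\lfloor(18\beta\epsilon)^{-1/(\alpha-1)}\rfloor\le p$. Let $P$ project onto the first $k$ coordinates. By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of $\{\pm1\}^k$. Greedy selection therefore gives $J\ge e^{k/8}$ points $u_j$ of this cube with mutual Euclidean distances at least $\sqrt k$.

Put $\varrho=\sqrt k/3$ and $F_j=2\epsilon\,U_{u_j,\varrho}$. Since $2\epsilon\beta/\varrho^2\le k^{-\alpha}$, \eqref{eq:well} implies \eqref{eq:sandwich}. The minimizer $u_j$ has components bounded by $1$. These risks form a hidden family with $F_0=2\epsilon$ and disjoint sets $V_j=\{\|P(w-u_j)\|\le\varrho\}$. Apply Lemma \ref{lem:hide} with $\pi=1/J$, $m=1$ and $g=12\epsilon/\sqrt k$. For small $\epsilon$ it gives $\log T^*(\epsilon)=\Omega(k)$ and $N^*(\epsilon)=\Omega(k^2/\epsilon^2)$.
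\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:models}]
Claim 1). With $s=(u/c)^2\wedge1$, we have $\rho'(u)=u(1-s)^2$ and $\rho''(u)=(1-s)(1-5s)$. Thus $|\rho'|\le c$ and $-4/5\le\rho''\le1$. The claim follows from $\nabla f=\rho'x$ and $\nabla^2F=\E\rho''xx^T$.

Claim 2). For a direction $u=(u_1,\ldots,u_k)$, put $Y=\sum_i(u_i^Tx)^2$, so that $\E Y=u^T(I_k\otimes\Sigma)u$. The Cauchy--Schwarz inequality gives $\ip{\nabla g}{u}^2\le Y$, and direct differentiation gives $|u^T\nabla^2g\,u|\le k^{-1/2}Y$. Since $\nabla^2f=l''\nabla g\nabla g^T+l'\nabla^2g$,
\[
-k^{-1/2}Y\le u^T\nabla^2f\,u\le(1+k^{-1/2})Y .
\]
Take expectations, and note that $\|\nabla f\|^2\le\|x\|^2$.
\end{proof}

\end{document}
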